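# Best Approximation from TDI-Subspaces and Some Existence Problems from Neural Networks

Claude

*Autonomous unpublished manuscript*

We determine, for every $d$, the closed translation and dilation invariant subspaces of $C(\mathbb R^d)$ from which each continuous function has a best uniform approximation on a cube. Up to finite-dimensional summands they form three explicit families. For all the others, existence already fails for a Lipschitz function. We also determine when a best approximation can be chosen continuously, and when one exists on every compact set. The results are applied to some models of neural networks.

## 1. Introduction

For $f\in C(\mathbb R^d)$ let

$$\mathcal M_f=\overline{\operatorname{span}}\{f(a_1\cdot-b_1,\dots,a_d\cdot-b_d):\mathbf a,\mathbf b\in\mathbb R^d\},$$

the closure being taken with respect to uniform convergence on compact sets. Starting from a question of Lenze on neural networks, Pinkus [13] found all $f$ for which $\mathcal M_f\ne C(\mathbb R^d)$ and described the spaces which then occur. When density fails, one would at least like to have a best approximation. So we ask: from which of these spaces does every continuous function have a best uniform approximation on a cube?

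Some of the spaces have been studied individually, mostly in two variables, but the question does not seem to have been raised for the class as a whole. We answer it completely. To illustrate the answer, consider the unit cube of $\mathbb R^3$ and let $a,b,c$ range over the continuous functions. Best approximations of the form

$$a(x,y)+z\,b(x)+z\,c(y)$$

always exist. They need not exist for any of the forms

$$a(x,y)+z\,b(x)+z^2c(x),\qquad a(x,y)+b(y,z),\qquad a(x)+y\,b(x).$$

## 2. Preliminaries and History

All functions are real-valued. A *TDI-subspace* is a closed subspace of $C(\mathbb R^d)$ which contains $\mathcal M_f$ whenever it contains $f$. A subspace $V$ of a normed space is *proximinal* if every element of the space has a nearest point in $V$. A *continuous selection* for $V$ is a continuous map assigning such a nearest point to each element.

We work with the uniform norm on $I^d$, where $I=[0,1]$. By invariance, every nondegenerate box with sides parallel to the axes gives the same results.

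Our main result, Theorem 3, lists the TDI-subspaces which are proximinal on $I^d$. From it we obtain those with a continuous selection (Theorem 14) and those which are proximinal on all compact sets (Theorem 15). Section 4 contains the applications.

Diliberto and Straus [3] showed that the sums $a(x)+b(y)$ are proximinal on a square. Spaces $G\otimes C(T)+C(S)\otimes H$, with $G$ and $H$ finite-dimensional, were studied by Cheney and his collaborators; see Light and Cheney [10]. Respess and Cheney [14] proved that such a space is proximinal if one of $G,H$ has a continuous selection and the other a Lipschitz selection. This covers the solutions of $D^{(1,n)}v=0$ in two variables. The failure of existence for $D^{(2,2)}v=0$ is, to our knowledge, due to von Golitschek and Cheney [6], and we claim no priority for that case. Our existence proofs use the equicontinuity arguments of this literature. The main new points are the families (2) and (3) below in more than two variables, and the proof that the list is complete.

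For sums of functions of fewer variables on more general sets, see Garkavi, Medvedev and Khavinson [4], Khavinson [8], and Ismailov [7]. Gladkov, Kolesnikov and Zimin [5] found a related loss of continuity in dual transport problems with overlapping marginals. The finite-dimensional case of Theorem 14 goes back to Brown [1].

For $\mathbf k\in(\mathbb Z_+\cup\{\infty\})^d$ put $\mathcal B_{\mathbf k}=\{\mathbf j\in\mathbb Z_+^d:\mathbf j\le\mathbf k\}$. Let $\mathcal A_{\mathbf k}$ be the closed span in $C(\mathbb R^d)$ of the monomials $\mathbf x^{\mathbf j}$, $\mathbf j\in\mathcal B_{\mathbf k}$. It consists of the continuous functions which are polynomials of degree at most $k_i$ in $x_i$ whenever $k_i<\infty$.

**Theorem 1** (Pinkus [13, Theorem 5 and Corollary 4]). *If $\mathcal M$ is a TDI-subspace, then $\mathcal M=\sum_{\mathbf k\in K}\mathcal A_{\mathbf k}$ for a finite set $K$. Moreover, $\mathcal M_f$ contains $\mathbf x^{\mathbf r}$ whenever the distribution $D^{\mathbf r}f$ is nonzero.*

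A set $\Lambda\subseteq\mathbb Z_+^d$ is a *lower set* if $\mathbf 0\le\mathbf j\le\mathbf k\in\Lambda$ implies $\mathbf j\in\Lambda$. Its complement has finitely many minimal elements (Dickson's lemma), so $\Lambda$ is a finite union of sets $\mathcal B_{\mathbf k}$. When $\mathbf k$ has infinite entries, we write $\mathbf k\in\Lambda$ to mean $\mathcal B_{\mathbf k}\subseteq\Lambda$. Set

$$V_\Lambda=\overline{\operatorname{span}}\{\mathbf x^{\mathbf j}:\mathbf j\in\Lambda\}\subseteq C(I^d).$$

A *grid of order $\mathbf r$* is a set $G=G_1\times\dots\times G_d\subseteq I^d$ with $\#G_i=r_i+1$. We write $[G]u$ for the tensor product divided difference of $u$ on $G$. Its coefficients are nonzero and alternate in sign in each variable. Hence, if $[G]u=0$ and $u$ weakly alternates on $G$ in this checkerboard pattern, then $u=0$ on $G$.

Let $W_\Lambda$ be the space of bounded, possibly discontinuous, functions $w$ on $I^d$ such that $[G]w=0$ for every grid whose order is not in $\Lambda$. Let $B_m$ be the tensor product Bernstein operator of degree $m$. We record two standard facts.

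**Proposition 2.** (a) *The restrictions to $I^d$ of the TDI-subspaces are exactly the spaces $V_\Lambda$, and $V_\Lambda+V_\Gamma=V_{\Lambda\cup\Gamma}$.*

(b) *$B_mW_\Lambda\subseteq V_\Lambda$, and $V_\Lambda=W_\Lambda\cap C(I^d)$.*

*Proof.* (a) Fix distinct points $\xi_0,\xi_1,\dots$ in $I$. Let $L_{\mathbf k}$ be Lagrange interpolation at $\xi_0,\dots,\xi_{k_i}$ in each variable with $k_i<\infty$. These are commuting continuous projections, both on $C(\mathbb R^d)$ and on $C(I^d)$. Their ranges are $\mathcal A_{\mathbf k}$ and its restriction, respectively. For finite $K$, the operator $\mathrm{Id}-\prod_{\mathbf k\in K}(\mathrm{Id}-L_{\mathbf k})$ projects onto the sum of the ranges, so this sum is closed. Now use Theorem 1.

(b) If $\mathbf j\in\Lambda$ and $\mathbf r\notin\Lambda$, then $j_i<r_i$ for some $i$. Thus $V_\Lambda\subseteq W_\Lambda$. The coefficient of $\mathbf x^{\mathbf r}$ in $B_mw$ is a multiple of a divided difference of $w$ of order $\mathbf r$. So $B_mW_\Lambda\subseteq V_\Lambda$. Finally, $B_mw\to w$ uniformly if $w$ is continuous. ∎

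## 3. Proximinal TDI-Subspaces

For $S\subseteq\{1,\dots,d\}$, let $C_S$ be the space of continuous functions depending only on the $x_i$ with $i\in S$. Thus $C_\emptyset$ consists of the constants. An *additive space* is a sum

$$A=C_{S_1}+\dots+C_{S_p}$$

in which the $S_l$ are pairwise disjoint. We allow $p=0$, that is, $A=\{0\}$. Write $\mathbf x'=(x_1,\dots,x_{d-1})$ and

$$\mathcal Q_n=\Big\{\sum_{s=0}^{n-1}g_s(\mathbf x')\,x_d^s:\ g_s\in C(I^{d-1})\Big\},\qquad \mathcal Q_0=\{0\}.$$

**Theorem 3.** *Let $V=V_\Lambda$ be the restriction to $I^d$ of a TDI-subspace. The following are equivalent:*

(a) *$V$ is proximinal in $C(I^d)$.*

(b) *Every Lipschitz function on $I^d$ has a best approximation from $V$.*

(c) *After a permutation of the variables, $V$ has one of the forms*

$$A+P,\tag{1}$$

$$\mathcal Q_n+x_d^nA+P,\tag{2}$$

$$\mathcal Q_n+x_d^nA+C_{\{d\}}+P.\tag{3}$$

*Here $A$ is an additive space and $P$ is a finite-dimensional space of polynomials. In (2) and (3), $n\ge1$ and $A$ does not involve $x_d$.*

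*Remark 1.* Variables on which $V$ does not depend affect the answer. The space of functions $a(x)+y\,b(x)$ is proximinal on $I^2$, but not on $I^3$.

The implication (a) ⇒ (b) is trivial. For $d=1$ every $V_\Lambda$ is finite-dimensional or equal to $C(I)$, so we assume $d\ge2$ in the proof. We begin with two lemmas needed for existence.

**Lemma 4.** *Let $A$ be additive and $\lambda,\rho\in C(I^d)$. Suppose that for each $\varepsilon>0$ some $a\in A$ satisfies $\lambda-\varepsilon\le a\le\rho+\varepsilon$. Then some $a\in A$ satisfies $\lambda\le a\le\rho$.*

*Proof.* The case $p=0$ is clear. Given $\varepsilon\le1$, write the corresponding $a$ as $g_1+\dots+g_p$, with $g_l\in C_{S_l}$. Replace $g_1$ by the maximum of $\lambda-\varepsilon-g_2-\dots-g_p$ over the variables outside $S_1$. This preserves the lower bound. It does not increase $g_1$, so it also preserves the upper bound.

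Since $g_2,\dots,g_p$ do not involve the variables in $S_1$, the modulus of continuity of the new $g_1$ is at most that of $\lambda$. Treat $g_2,\dots,g_p$ in turn in the same way. As $\varepsilon$ varies, the resulting sums form a bounded equicontinuous family in the closed space $A$. Any limit point as $\varepsilon\to0$ has the required property. ∎

Let $\Pi_n$ denote the univariate polynomials of degree at most $n$, with $\Pi_{-1}=\{0\}$. Recall that the best approximation from $\Pi_n$ to $g\in C(I)$ is unique and depends continuously on $g$.

**Lemma 5.** *Fix $n\ge0$. For $g\in C(I)$ and $e\ge\operatorname{dist}(g,\Pi_n)$, the set*

$$\{t\in\mathbb R:\operatorname{dist}(g-tz^n,\Pi_{n-1})\le e\}$$

*is a nonempty compact interval $[\lambda(g,e),\rho(g,e)]$. Its endpoints are jointly continuous in $(g,e)$.*

*Proof.* The function $F(g,t)=\operatorname{dist}(g-tz^n,\Pi_{n-1})$ is continuous and is convex in $t$. Also $F(g,t)\ge c|t|-\|g\|$ for some $c>0$. Its unique minimizer $\tau(g)$ is the coefficient of $z^n$ in the best approximation to $g$ from $\Pi_n$.

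Consequently $F(g,\cdot)$ is strictly increasing on $[\tau(g),\infty)$, and $\rho(g,e)$ is the unique solution of $F(g,t)=e$ with $t\ge\tau(g)$. Since $\tau$ is continuous, $\rho$ has closed graph. It is locally bounded, and therefore continuous. The same argument applies to $\lambda$. ∎

*Proof of Theorem 3,* (c) ⇒ (a). Lemma 4, applied to $f\mp\operatorname{dist}(f,A)$, shows that additive spaces are proximinal.

Next let $U=\mathcal Q_n+x_d^nA$, $\eta=\operatorname{dist}(f,U)$ and $f_{\mathbf x'}=f(\mathbf x',\cdot)$. Since $U\subseteq\mathcal Q_{n+1}$, we have $\eta\ge\operatorname{dist}(f_{\mathbf x'},\Pi_n)$ for all $\mathbf x'$. For each $e>\eta$ there is an $a\in A$ with

$$\lambda(f_{\mathbf x'},e)\le a(\mathbf x')\le\rho(f_{\mathbf x'},e),\qquad \mathbf x'\in I^{d-1}.\tag{4}$$

By Lemma 5 the two bounds are continuous in $\mathbf x'$ and converge uniformly as $e\downarrow\eta$. Lemma 4 therefore gives an $a\in A$ satisfying (4) with $e=\eta$. Let $q(\mathbf x',\cdot)$ be the best approximation to $f_{\mathbf x'}-a(\mathbf x')z^n$ from $\Pi_{n-1}$. Then $q\in\mathcal Q_n$ and $\|f-q-x_d^na\|\le\eta$. So $U$ is proximinal.

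If $U$ is any proximinal subspace and $P$ is finite-dimensional, then $U+P$ is proximinal. Indeed, we may assume $P\cap U=\{0\}$. Then $p\mapsto\operatorname{dist}(f-p,U)$ is continuous and coercive on $P$, and attains its minimum. This settles (1) and (2).

Finally, let $V=U+C_{\{d\}}$ with $U$ of the form (2), and take a minimizing sequence $u_m+g_m$ for $f$. As $V$ is closed, the open mapping theorem allows us to take the $u_m$ bounded. They are polynomials of bounded degree in $x_d$, and hence uniformly Lipschitz in $x_d$. Without increasing the error, replace $g_m$ by

$$\tfrac12\Big(\max_{\mathbf x'}(f-u_m)+\min_{\mathbf x'}(f-u_m)\Big).$$

These functions of $x_d$ are bounded and equicontinuous. If $g$ is a limit point, then $\operatorname{dist}(f-g,U)=\operatorname{dist}(f,V)$. This distance is attained, since $U$ is proximinal. ∎

For (b) ⇒ (c) we derive three restrictions on $\Lambda$ (Propositions 9–11) and show that they leave only the listed spaces. Each restriction comes from forcing a best approximation to agree with a discontinuous element of $W_\Lambda$. The next lemma does the forcing.

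**Lemma 6.** *Assume* (b). *Let $w\in W_\Lambda$ with $|w|\le1$, let $E\subseteq I^d$, and let $\theta:E\to\{-1,1\}$. Suppose that, for some $M$,*

$$\theta(\mathbf p)\big(w(\mathbf p)-w(\mathbf q)\big)\le M|\mathbf p-\mathbf q|\qquad(\mathbf p\in E,\ \mathbf q\in I^d),\tag{5}$$

$$w(\mathbf p)-w(\mathbf q)+2\le M|\mathbf p-\mathbf q|\qquad(\theta(\mathbf p)=1,\ \theta(\mathbf q)=-1).\tag{6}$$

*Then there is a $v\in V_\Lambda$ with $\theta\,(v-w)\ge0$ on $E$.*

*Proof.* Let $\lambda=w+1$ where $\theta=1$, and $\lambda=w-1$ elsewhere in $I^d$. Let $\rho=w-1$ where $\theta=-1$, and $\rho=w+1$ elsewhere. By (5), (6) and $|w|\le1$, we have $\lambda(\mathbf p)-\rho(\mathbf q)\le M|\mathbf p-\mathbf q|$ for all $\mathbf p,\mathbf q$. McShane's formula [11],

$$f(\mathbf x)=\sup_{\mathbf p\in I^d}\big(\lambda(\mathbf p)-M|\mathbf x-\mathbf p|\big),$$

therefore gives a Lipschitz function with $\lambda\le f\le\rho$. Thus $|f-w|\le1$ everywhere, and $f=w+\theta$ on $E$.

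Now $\|B_mf-B_mw\|\le1$, $B_mw\in V_\Lambda$, and $B_mf\to f$. Hence $\operatorname{dist}(f,V_\Lambda)\le1$. If $v$ is a best approximation to $f$, then on $E$ we have $\theta(v-w)=1-\theta(f-v)\ge0$. ∎

**Lemma 7.** *Let $J$ be an interval, and let $u$ be a function on $J^2$ all of whose divided differences of order $(N,N)$ vanish.*

(a) *If $X,Y\subseteq J$ each have at least $N$ points, and $u$ vanishes on $X\times Y$, $\{x\}\times Y$ and $X\times\{y\}$, then $u(x,y)=0$.*

(b) *If $u(x,y)=0$ whenever $|x-y|\le\delta$, where $\delta>0$, then $u=0$.*

*Proof.* Part (a) is trivial if $x\in X$ or $y\in Y$. Otherwise use the grid formed by adjoining $x$ and $y$ to $N$ points of $X$ and $Y$, respectively.

For (b), suppose $\delta<|x-y|\le3\delta/2$. Apply (a), taking both $X$ and $Y$ to be the middle third of the segment between $x$ and $y$. This replaces $\delta$ by $3\delta/2$, and we iterate. ∎

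The first two restrictions use a common construction. Given $N\ge1$, put

$$h=\frac1{2N+1},\qquad J_a=[2ah,(2a+1)h]\quad(0\le a\le N),\qquad \Omega=J_0\cup\dots\cup J_N.$$

Let $\langle t\rangle=\operatorname{dist}(t,2h\mathbb Z)$, so that $\langle t\rangle=t-2ah$ on $J_a$. A grid of order $\mathbf r\le(N,\dots,N)$ is *regular* if $G_i$ has one point in each of $J_0,\dots,J_{r_i}$. Finally, let

$$\varphi(t)=\sin(\ln t)\quad(t>0),\qquad\varphi(0)=0.$$

**Lemma 8.** *Assume* (b). *Let $g$ be a Lipschitz function of $x_2,\dots,x_d$ such that $|g|\le1$ and $\psi(x_1)g\in V_\Lambda$ for every $\psi\in C(I)$. Let $E$ be a union of regular grids of order $\mathbf r\notin\Lambda$, with $|g|\le x_1$ on $E$. Then $w=\varphi(x_1)g$ belongs to $W_\Lambda$, and some $v\in V_\Lambda$ equals $w$ on $E$.*

*Proof.* On any grid, $w$ agrees with $\psi(x_1)g$ for some continuous $\psi$. So $w\in W_\Lambda$.

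For $s,t\in I$ we have $s|\varphi(s)-\varphi(t)|\le4|s-t|$. Indeed, use the derivative of $\varphi$ if $t\ge s/2$, and $|\varphi|\le1$ otherwise. Hence for $\mathbf p\in E$ and any $\mathbf q$,

$$|w(\mathbf p)-w(\mathbf q)|\le|g(\mathbf p)-g(\mathbf q)|+4|p_1-q_1|.$$

Set $\theta=(-1)^{a_1+\dots+a_d}$ on $E\cap(J_{a_1}\times\dots\times J_{a_d})$. The last estimate gives (5). Points of opposite sign are at least $h$ apart, which gives (6). For the $v$ of Lemma 6, the function $v-w\in W_\Lambda$ weakly alternates on each of the given grids. So it vanishes on each. ∎

The next two propositions apply to every ordering of the variables.

**Proposition 9.** *Assume* (b). *If $n\ge1$, $\mathbf k\in\mathbb Z_+^{d-2}$ and $(\infty,n,\mathbf k)\in\Lambda$, then*

$$(\infty,\infty,\mathbf k)\in\Lambda\qquad\text{or}\qquad(\infty,n-1,\infty,\dots,\infty)\in\Lambda.$$

*Proof.* Suppose neither holds. Choose $N$, at least as large as $n$ and the entries of $\mathbf k$, so that neither $(N,N,\mathbf k)$ nor $\mathbf r=(N,n-1,N,\dots,N)$ is in $\Lambda$. Denote the variables by $(x,y,\mathbf z)$, and put

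$$g=\mathbf z^{\mathbf k}\prod_{a=0}^{n-1}(y-2ah),$$

$$E=\{(x,y,\mathbf z)\in\Omega^d:\ y\in J_0\cup\dots\cup J_{n-1},\ \langle y\rangle\le x\}.$$

Then $|g|\le x$ on $E$. Every point of $E$ lies in a regular grid of order $\mathbf r$ contained in $E$. To construct it, keep the first coordinate and adjoin the right endpoints of the other intervals $J_a$. In each remaining variable, take nodes with the same value of $\langle\cdot\rangle$ as the given coordinate.

Let $v$ and $w$ be as in Lemma 8. Choose a grid $Z\subseteq\Omega^{d-2}$ of order $\mathbf k$, and set $u(x,y)=[Z](v-w)(x,y,\cdot)$. Since $(N,N,\mathbf k)\notin\Lambda$, the divided differences of $u$ of order $(N,N)$ vanish. Also $u=0$ on $J_1\times J_0$, and on $\{x\}\times[0,x]$ for $0<x\le h$.

Lemma 7(a), with $X=J_1$ and $Y=[0,x]$, gives $u(x,h)=0$. Since $[Z]\mathbf z^{\mathbf k}=1$, this says that

$$[Z]v(x,h,\cdot)=\varphi(x)\prod_{a=0}^{n-1}(h-2ah),\qquad0<x\le h.$$

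The left side has a limit as $x\to0$, and the right side does not. ∎

**Proposition 10.** *Assume* (b), *and let $d\ge3$. For $\mathbf k\in\mathbb Z_+^{d-3}$,*

$$(\infty,\infty,0,\mathbf k),\ (\infty,0,\infty,\mathbf k)\in\Lambda\quad\Longrightarrow\quad(\infty,\infty,\infty,\mathbf k)\in\Lambda.\tag{7}$$

*Proof.* Suppose (7) fails. Choose $N\ge1$, at least as large as the entries of $\mathbf k$, with $(N,N,N,\mathbf k)\notin\Lambda$. Denote the variables by $(t,x,y,\mathbf z)$, and put

$$g=(\langle x\rangle-\langle y\rangle)\,\mathbf z^{\mathbf k},\qquad E=\{(t,x,y,\mathbf z)\in\Omega^d:\ |\langle x\rangle-\langle y\rangle|\le t\}.$$

As in the preceding proof, $E$ is a union of regular grids, now of order $(N,\dots,N)\notin\Lambda$. Let $v$ and $w$ be as in Lemma 8. Choose a grid $Z\subseteq\Omega^{d-3}$ of order $\mathbf k$, and set $u(t,x,y)=[Z](v-w)(t,x,y,\cdot)$. If $d=3$, omit $[Z]$.

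Fix $t\in(0,h]$. The divided differences of $u$ of order $(N,N,N)$ vanish, and $u=0$ on $J_1\times J_0^2$. Take as nodes in the first variable $t$ and $N$ points of $J_1$. It follows that all divided differences of $u(t,\cdot,\cdot)$ of order $(N,N)$ on $J_0^2$ vanish.

On $J_0^2$ this function is zero for $|x-y|\le t$. By Lemma 7(b) it is zero on all of $J_0^2$. In particular,

$$[Z]v(t,h,0,\cdot)=h\,\varphi(t),\qquad 0<t\le h,$$

which contradicts the continuity of $v$. ∎

In two variables a different construction is needed. The points of positive and negative error will now accumulate together, at the four corners of the square.

**Proposition 11.** *Assume* (b), *and let $d=2$. If $(\infty,1)$ and $(1,\infty)$ belong to $\Lambda$, then $\Lambda=\mathbb Z_+^2$.*

*Proof.* Suppose $(N,N)\notin\Lambda$. Define $\beta$ on $[0,\frac12]$ by

$$\beta(0)=\beta(\tfrac12)=0,\qquad\beta(2^{-j})=(-1)^j\quad(j\ge2),$$

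with linear interpolation between consecutive points $2^{-j}$, $j\ge1$. Extend it to $I$ by $\beta(1-t)=-\beta(t)$. Set

$$w(x,y)=(1-x-y)\,\beta(y)+(y-x)\,\beta(x).$$

The first term is linear in $x$ and the second is linear in $y$, so $w\in W_\Lambda$. Moreover,

$$|w|\le|1-x-y|+|y-x|=\max\{|1-2x|,|1-2y|\}\le1,$$

and $w$ is invariant under the quarter turn $R(x,y)=(1-y,x)$.

Let $T_k=\{2^{-j},\,1-2^{-j}:2\le j\le k\}$. On the grid $G=T_{N+2}^2$, let $\theta$ be the sign of the coefficients of $[G]$. On

$$E_0=\{(2^{-k},2^{-j}):\ k>N+2,\ k-N-1\le j\le k-1\}$$

let $\theta(x,y)=-\beta(y)$. Transfer these signs by rotation to $RE_0$, $R^2E_0$ and $R^3E_0$. Let $E$ be the union of the five sets. They are at positive distances from one another.

We verify (5) and (6). The set $G$ is finite and $w$ is Lipschitz near each of its points. By boundedness and symmetry, it therefore suffices to take $\mathbf p=(x,y)\in E_0$, and in (6) also $\mathbf q\in E_0$. For any $\mathbf q=(x',y')$,

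$$w(\mathbf p)-w(\mathbf q)=(1-x-y)\big(\beta(y)-\beta(y')\big)+(y-x)\big(\beta(x)-\beta(x')\big)+O(|\mathbf p-\mathbf q|),$$

with an absolute constant in the last term. After multiplication by $\theta(\mathbf p)=-\beta(y)$, the first term is nonpositive. For the second term, we have $0<y-x\le2^{N+1}x$ and

$$x\,|\beta(x)-\beta(x')|\le4|x-x'|.$$

This follows from the slopes of $\beta$ if $|x-x'|\le x/2$, and from $|\beta|\le1$ otherwise. Thus (5) holds.

On $E_0$ we also have $1+\theta w\le2y$. If $\mathbf p,\mathbf q\in E_0$ have signs $1$ and $-1$, then $y$ and $y'$ are distinct powers of $2$. Hence

$$w(\mathbf p)-w(\mathbf q)+2\le2(y+y')\le6|y-y'|,$$

which is (6).

Take $v$ from Lemma 6 and put $u=v-w$. We claim that $u=0$ on $T_k^2$ for all $k\ge N+2$. For $k=N+2$ this follows from weak alternation on $G$, whose order $(2N+1,2N+1)$ is not in $\Lambda$.

Suppose $u=0$ on $T_{k-1}^2$, and let $x\in T_k\setminus T_{k-1}$. Use grids of order $(N,N)$ whose first factor consists of $x$ and $N$ points of $T_{k-1}$. They show that $u(x,\cdot)$ agrees on $T_{k-1}$ with a polynomial of degree less than $N$. Either $E_0$ or $R^2E_0$ contains $N+1$ points of $\{x\}\times T_{k-1}$ with alternating signs. The polynomial weakly alternates at these points, and so it is zero.

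In the same way, $RE_0$ and $R^3E_0$ give $u=0$ on $T_{k-1}\times(T_k\setminus T_{k-1})$. Lemma 7(a) takes care of the four remaining points of $T_k^2$. This proves the claim.

It follows that $v(2^{-j},2^{-j})=(-1)^j(1-2^{1-j})$ for all $j\ge2$. So $v$ is discontinuous at the origin, a contradiction. ∎

It remains to combine the three restrictions. Let $\mathbf e_i$ be the unit vectors, and let $\mathbb Z_+^S$ be the set of exponents supported in $S$. A nonempty set $S$ is *free* for a lower set $\Gamma$ if $\mathbb Z_+^S\subseteq\Gamma$.

**Lemma 12.** *Let $\Gamma$ be a lower set satisfying (7) for every ordering of its variables. (This is no condition for fewer than three variables.) Then its maximal free sets $S_1,\dots,S_p$ are pairwise disjoint, and one of the following holds:*

(i) *$\Gamma\setminus\bigcup_l\mathbb Z_+^{S_l}$ is finite.*

(ii) *There are $i\ne j$ such that $\infty\mathbf e_i+\mathbf e_j\in\Gamma$ and $\{i,j\}$ is not free.*

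*Proof.* Note that (7) extends to $\mathbf k$ with infinite entries. Suppose $\{i\}$ is free, and put $S(i)=\{j:\{i,j\}\text{ is free}\}$. We show by induction on $\#T$ that $T$ is free whenever $i\in T\subseteq S(i)$. This is clear for $\#T\le2$. Otherwise choose distinct $j,j'\in T\setminus\{i\}$, and apply (7) to the free sets $T\setminus\{j\}$ and $T\setminus\{j'\}$. Thus $S(i)$ is the only maximal free set containing $i$, which proves disjointness.

Write $\Gamma$ as a finite union of sets $\mathcal B_{\mathbf k}$. If (i) fails, some infinite $\mathcal B_{\mathbf k}$ lies in no $\mathbb Z_+^{S_l}$. Choose $i$ with $k_i=\infty$, and then $j\notin S(i)$ with $k_j\ge1$. This gives (ii). ∎

*Proof of Theorem 3,* (b) ⇒ (c). By Proposition 10, Lemma 12 applies to $\Lambda$. In case (i), $V$ has the form (1).

In case (ii), renumber so that $j=d$. Proposition 9, with $n=1$ and $\mathbf k=\mathbf 0$, shows that $\{1,\dots,d-1\}$ is free. It is maximal, because $\Lambda\ne\mathbb Z_+^d$. By disjointness,

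$$\text{no pair }\{l,d\},\ l<d,\text{ is free for }\Lambda.\tag{8}$$

Consider the decreasing sequence of lower sets

$$\Lambda_s=\{\mathbf j'\in\mathbb Z_+^{d-1}:(\mathbf j',s)\in\Lambda\}.$$

Let $n\ge1$ be the first index with $\Lambda_n\ne\mathbb Z_+^{d-1}$. We make three observations.

First, $\Lambda_n$ satisfies (i) of Lemma 12. It inherits (7) from $\Lambda$. If it satisfied (ii), there would be distinct $l,m<d$ with

$$\infty\mathbf e_l+\mathbf e_m+n\mathbf e_d\in\Lambda,\qquad\infty\mathbf e_l+\infty\mathbf e_m+n\mathbf e_d\notin\Lambda.$$

By Proposition 9, the complement of $\{m\}$ would be free for $\Lambda$. It contains $\{l,d\}$, contrary to (8).

Second, $\Lambda_{n+1}$ is finite. Otherwise $\infty\mathbf e_l+(n+1)\mathbf e_d\in\Lambda$ for some $l<d$. Proposition 9 and (8) would then give $\Lambda_n=\mathbb Z_+^{d-1}$. Consequently the sets $\Lambda_s$ are eventually equal to a finite set $\Lambda_\infty$.

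Third, $\Lambda_\infty\subseteq\{\mathbf 0\}$. Otherwise $\infty\mathbf e_d+\mathbf e_l\in\Lambda$ for some $l<d$. If $d\ge3$, both alternatives in Proposition 9 contradict (8). If $d=2$, we have $(1,\infty)\in\Lambda$, and also $(\infty,1)\in\Lambda$ by (ii). This contradicts Proposition 11.

Let $A$ be the additive space determined by the maximal free sets of $\Lambda_n$. We have shown that $\Lambda$ is obtained by adding finitely many exponents to the lower set of $\mathcal Q_n+x_d^nA$, or to that of $\mathcal Q_n+x_d^nA+C_{\{d\}}$. So $V$ has the form (2) or (3). ∎

In (b) one cannot replace Lipschitz functions by continuously differentiable ones.

**Proposition 13.** *The space $V=\{a(x)+y\,b(x):a,b\in C(I)\}$ is not proximinal in $C(I^3)$, but every $f\in C^1(I^3)$ has a best approximation from it.*

*Proof.* The first assertion follows from Proposition 9. For the second, let $\eta=\operatorname{dist}(f,V)$ and

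$$F(x)=\{p\in\Pi_1:\ |f(x,y,z)-p(y)|\le\eta\ \text{ for all }y,z\in I\}.$$

These sets are nonempty, compact, convex and uniformly bounded, and $F$ has closed graph. By Michael's theorem [12], a lower semicontinuous map from $I$ to the nonempty closed convex subsets of a Banach space admits a continuous choice of one point from each set. So it suffices to prove that $F$ is lower semicontinuous at each $x_0$.

If $F(x_0)$ is a single point, this follows from the closed graph. If some $p\in F(x_0)$ has error less than $\eta$, then such $p$ are dense in $F(x_0)$, and each belongs to $F(x)$ for $x$ near $x_0$.

In the remaining case, take $p$ in the relative interior of $F(x_0)$. The error $e=f(x_0,\cdot,\cdot)-p$ attains both $\eta$ and $-\eta$, since otherwise adding a constant would reduce its norm. There is a $q\ne0$ with $p\pm q\in F(x_0)$, so $|e|\le\eta-|q|$. Hence, for some $c>0$ and $y_0\in I$,

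$$|e(y,z)|\le\eta-c|y-y_0|.$$

All extreme values of $e$ are thus taken on $y=y_0$, at points where $\partial e/\partial y\ne0$. In particular $y_0$ is an endpoint of $I$.

By continuity of $f$ and $\partial f/\partial y$, for $x$ near $x_0$ the maximum and minimum of $f(x,\cdot,\cdot)-p$ are also taken on $y=y_0$. They differ by at most $2\eta$, because $F(x)\ne\emptyset$. If $m(x)$ is their mean, then $p+m(x)\in F(x)$, and $m(x)\to0$ as $x\to x_0$. Relative interior points are dense in $F(x_0)$, so the proof is complete. ∎

Applying Theorem 3 with one extra variable settles the question of continuous dependence.

**Theorem 14.** *Let $V=V_\Lambda$ be different from $\{0\}$ and $C(I^d)$. Then $V$ has a continuous selection if and only if, after a permutation of the variables,*

$$V=\mathcal Q_n+x_d^nC_S\qquad\text{for some }n\ge0,\ S\subseteq\{1,\dots,d-1\}.$$

*Proof.* (⇐) Let $\eta(f)=\operatorname{dist}(f,V)$. Define $a_f\in C_S$ as the maximum of $\lambda(f_{\mathbf x'},\eta(f))$ over the variables of $\mathbf x'$ outside $S$. Since $V$ is proximinal, some $a\in C_S$ satisfies (4) with $e=\eta(f)$. As $a_f\le a$, so does $a_f$.

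Add to $x_d^na_f$ the best approximation to $f_{\mathbf x'}-a_f(\mathbf x')z^n$ from $\Pi_{n-1}$. The result is a best approximation to $f$. By Lemma 5 it is jointly continuous in $(f,\mathbf x)$. Since $I^d$ is compact, it is continuous in $f$ in the uniform norm.

(⇒) Let $\Phi$ be a continuous selection. Introduce a variable $x_0$ and put $\Lambda^*=\mathbb Z_+\times\Lambda$. By Proposition 2(b), $V_{\Lambda^*}$ consists of the continuous functions whose sections at fixed $x_0$ all lie in $V$. For $F\in C(I^{d+1})$, the function with sections $\Phi(F(x_0,\cdot))$ is therefore a best approximation from $V_{\Lambda^*}$.

By the proof of Theorem 3, $\Lambda^*$ is obtained by adding finitely many exponents to the lower set $\Gamma$ of a space (1), (2) or (3) with $P=\{0\}$. Hence

$$\Lambda=\{\mathbf j:(\infty,\mathbf j)\in\Gamma\}.$$

In case (1) this gives $V=C_S$, where $S\cup\{0\}$ is one of the sets defining $A$. This is the stated form with $n=0$.

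In cases (2) and (3) the distinguished variable is not $x_0$, since $V\ne C(I^d)$. Call it $x_d$. If some $S\cup\{0\}$ is among the sets defining $A$, then $V=\mathcal Q_n+x_d^nC_S$. Otherwise $V=\mathcal Q_n=\mathcal Q_{n-1}+x_d^{n-1}C_{\{1,\dots,d-1\}}$. ∎

Finally, we replace the cube by arbitrary compact sets. Here $C_S$ is regarded as a subspace of $C(\mathbb R^d)$.

**Theorem 15.** *A TDI-subspace $\mathcal M$ has a proximinal restriction to every compact $K\subset\mathbb R^d$ if and only if $\mathcal M=P$ or $\mathcal M=C_S+P$, where $P$ is a finite-dimensional space of polynomials.*

*Proof.* (⇐) Finite-dimensional summands preserve proximinality, so it suffices to treat $C_S$. This case is classical. Let $\pi$ be the projection of $K$ onto the variables in $S$, and let $\eta$ be the distance from $f\in C(K)$ to $C_S|_K$. On $\pi(K)$,

$$\max_{\pi^{-1}(\mathbf y)}f-\eta\le\min_{\pi^{-1}(\mathbf y)}f+\eta.$$

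The left side is upper semicontinuous and the right side is lower semicontinuous. Hahn's insertion theorem gives a continuous function between them, and Tietze's theorem extends it.

(⇒) Taking $K=I^d$, we see that Lemma 12 applies to the lower set $\Lambda$ of $\mathcal M$. Suppose $\mathcal M$ is not of the stated form. Then there is a pair $\{i,j\}$ which is not free, such that either $\infty\mathbf e_i+\mathbf e_j\in\Lambda$, or both $\{i\}$ and $\{j\}$ are free.

Write $x=x_i$, $y=x_j$, and set the other variables to zero. For some $N\ge2$, all divided differences of order $(N,N)$ on $I^2$ annihilate $\mathcal M$. In the two cases take, respectively,

$$K=\{0\le y\le x\le1\},\qquad w=y\,\varphi(x),$$

$$K=\{(x,y)\in I^2:|x-y|\le\min(x,y)^2\},\qquad w=\varphi(x)-\varphi(y).$$

Replacing $\varphi(t)$ by $\varphi(\max(t,\delta))$ gives an element of $\mathcal M$ within $2\delta$ of $w$ on $K$. Proximinality therefore yields a $v\in\mathcal M$ equal to $w$ on $K$.

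In the first case, Lemma 7(a) with $X=[\frac12,1]$ and $Y=[0,x]$ gives $v(x,\frac12)=\frac12\varphi(x)$ for $0<x\le\frac12$. In the second, Lemma 7(b) on each square $[\delta,1]^2$ gives $v(x,1)=\varphi(x)$ for $0<x\le1$. Both contradict the continuity of $v$. ∎

## 4. Applications to Neural Network Models

We consider three models with one hidden layer and arbitrarily many units. In each, the closure of the set of networks is a TDI-subspace. When this closure is not proximinal, there is a Lipschitz target for which no minimizing sequence of networks has a uniformly convergent subsequence.

**Example 1.** Let $S_1,\dots,S_p$, $p\ge1$, be nonempty sets of inputs, none contained in another. Suppose each hidden unit is connected only to the inputs in one of these sets. The networks span

$$\mathcal N=\operatorname{span}\Big\{\sigma\Big(\sum_{i\in S_l}a_ix_i+b\Big):\ a_i,b\in\mathbb R,\ 1\le l\le p\Big\}.$$

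Let $\sigma$ be continuous and not a polynomial. By Leshno, Lin, Pinkus and Schocken [9], the units belonging to $S_l$ span a dense subspace of $C_{S_l}$. By Proposition 2, the closure of $\mathcal N$ in $C(I^d)$ is therefore $C_{S_1}+\dots+C_{S_p}$.

**Corollary 16.** *This closure is proximinal if and only if the $S_l$ are pairwise disjoint. It has a continuous selection if and only if $p=1$.*

*Proof.* The $S_l$ are its maximal free sets. The first assertion follows from Theorem 3, Proposition 10 and Lemma 12. The second follows from Theorem 14, since each space listed there has at most one maximal free set. ∎

In particular, the sums of functions of $k$ of the $d$ variables are not proximinal for $1<k<d$. Also, although best approximations $a(x)+b(y)$ always exist, no method of choosing one depends continuously on the target.

**Example 2.** Suppose each unit has the form $x_i^s\,\sigma\big(\sum_{l\ne i}a_lx_l+b\big)$, where $1\le i\le d$, $0\le s<r_i$, and $\sigma$ is as in Example 1. The closure is $V_\Lambda$ with

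$$\Lambda=\{\mathbf j:\ j_i<r_i\text{ for some }i\}.$$

This is the space of quasipolynomials of Brudnyi [2], that is, the continuous solutions of $D^{\mathbf r}v=0$.

**Corollary 17.** *Let $\mathbf r\ne\mathbf 0$. The quasipolynomials of order $\mathbf r$ are proximinal in $C(I^d)$ if and only if exactly one $r_i$ is nonzero, or $d=2$ and $\min(r_1,r_2)=1$.*

*Proof.* In the stated cases the space is $\mathcal Q_n$ or $\mathcal Q_n+C_{\{2\}}$, after a permutation. If $d=2$ and $r_1,r_2\ge2$, apply Proposition 11. If $d\ge3$ and $r_i,r_j>0$ with $i\ne j$, then the complements of $\{i\}$ and $\{j\}$ are distinct maximal free sets which intersect. Proposition 10 and Lemma 12 exclude this. ∎

**Example 3.** We return to Lenze's model. Here $d\ge2$, $\sigma\in C(\mathbb R)$, and $f(\mathbf x)=\sigma(x_1\cdots x_d)$. Pinkus [13, Theorem 10] proved that $\mathcal M_f\ne C(\mathbb R^d)$ exactly when

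$$\sigma(t)=p(t)+\sum_{j=1}^{r}\sum_{i=1}^{d-1}b_{ij}\,t^j(\ln|t|)^i\tag{9}$$

for some polynomial $p$ and constants $b_{ij}$. For the logarithmic activations, existence fails along with density.

**Theorem 18.** *The restriction of $\mathcal M_f$ to $I^d$ fails to be proximinal if and only if $\sigma$ has the form (9) with some $b_{ij}\ne0$.*

*Proof.* For every other $\sigma$, the space $\mathcal M_f$ is finite-dimensional or all of $C(\mathbb R^d)$.

Suppose (9) holds with some $b_{ij}\ne0$. The lower set $\Lambda$ of $\mathcal M_f$ is proper and is invariant under permutations. For $t>0$,

$$\partial_1^N\partial_2f(t,1,\dots,1)=\big(t\sigma'(t)\big)^{(N)}.$$

If this vanished identically, then on $(0,\infty)$ the function $\sigma$ would be a polynomial plus a multiple of $\ln t$. That is impossible, because the functions $t^j(\ln t)^i$ are linearly independent. By Theorem 1 and symmetry, $\infty\mathbf e_i+\mathbf e_j\in\Lambda$ for all $i\ne j$.

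Assume that $V_\Lambda$ is proximinal. If $d=2$, this contradicts Proposition 11. If $d\ge3$, either alternative of Proposition 9 produces a free pair. By symmetry all pairs are then free, and Lemma 12 gives $\Lambda=\mathbb Z_+^d$. This is again a contradiction. ∎

Proposition 13 shows that more spaces admit best approximations when the target is continuously differentiable. We do not know the complete list for $C^1$ targets, or whether it grows further for $C^\infty$ or polynomial targets.
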